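# The Price of Periodicity Alignment: An Exact Width Law for Lipschitz Forecasters under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodicity alignment stores each observation at an input position determined by its phase, and it has been reported to allow much narrower forecasting networks. We determine the limit of this compression for a periodic mean plus stationary Gaussian noise with a continuous, positive spectral density. Consider networks that read a zero-padded aligned window, at least one period $P$ long, through $r$ linear units followed by arbitrary layers of Lipschitz gain at most $\kappa$. Fix the noise and the horizon, and let $r,\kappa\to\infty$ with $r\log\kappa/P\to\alpha<\infty$. We prove that the best achievable error converges to that of the best bank of exponential smoothers whose decay rates sum to at most $\alpha$. The later layers may be told the phase. For one-step forecasts this is unnecessary, and a reduced-rank linear model attains the limit. For AR(1) noise, any fixed nontrivial accuracy requires $\Theta(P/\log\kappa)$ aligned units, with an explicit constant, whereas one unaligned unit suffices once the mean is removed. For ARMA noise, we determine exactly when the loss vanishes.

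## 1 Introduction

Forecasts of periodic time series draw on two kinds of information. The phase tells us what usually happens at this point of the day or week. The latest observations tell us how the present cycle differs from the usual one. A sliding window keeps the latest observations at fixed positions and lets the phase move. Periodicity alignment makes the opposite choice.

The PAPer method (Anonymous, n.d.) adopts alignment and reports striking compression: on a dataset with period 168, cutting the width from 1344 to 21 raises the error by only 11%. Its authors support this with a reduced-rank analysis of a seasonal random walk. They also observe that wrapping the window hides the newest observation, and they propose zero-padding as a remedy. Relatedly, Honda (2026) exploits the nearly rank-one structure of series folded by their period. Neither work bounds the width that an aligned network needs in order to use recent observations.

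The closest mathematical results fall into two groups. The first bounds how often a new vector can stand out from its predecessors in low dimension. It includes the eluder dimension of linear classes (Russo & Van Roy, 2013), sums of online leverage scores (Cohen et al., 2016), and the rank of perturbed triangular matrices (Milo, 2026). In our terms, these results concern linear recovery of the newest entry of white noise, and they give a dimension-times-logarithm trade-off up to constants. We borrow their determinant potential, and Milo's construction also uses geometric weights. They do not identify the optimal error for correlated data or for general forecast targets.

The second group studies recurrent filters. For example, François et al. (2025) bound the error of a linear recurrence that recalls a *distant* input. In their setting the newest input is free, while in ours it is the expensive one.

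We connect these two groups through an exact asymptotic equivalence. For the Gaussian series described in the abstract, we make three contributions.

- We prove that the optimal error of padded aligned networks tends to that of exponential smoothers with total decay rate $\lim r\log\kappa/P$. The law extends to networks that also receive a fixed number of recent values directly.
- For AR($p$) noise, we express the limit as a convex program in $p$ variables and prove a lower bound at every finite size.
- We show that, for AR(1) noise, padding saves a factor of order $\log\kappa$ in width over wrapping, and no more. For ARMA noise, we find the sharp threshold for vanishing loss.

## 2 Problem Formulation

### 2.1 Periodic Series with Correlated Noise

Let $x_t=m_t+y_t$, where $m$ is any deterministic sequence of period $P$ and $y$ is a centered stationary Gaussian process. Its autocovariances are $\gamma_l=\int z^lf$, where $f$ is the spectral density and integrals are averages over the unit circle. We write $f_-$ and $f_+$ for the minimum and maximum of $f$. Since $\mathbb E(x_{t+P}-x_t)^2\le4\gamma_0$, these series are almost periodic in the sense of PAPer.

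A *filter* is a series $u(z)=\sum_{l\ge0}u_lz^l$ with real, square-summable coefficients. Its output $u\cdot y_t=\sum_lu_ly_{t-l}$ has variance $\|u\|_f^2=\int|u|^2f$. When $0<f_-\le f_+<\infty$, the Bayes forecast of $x_{t+h}$ from the whole past is
$$x^*_{t,h}=m_{t+h}+g_h\cdot y_t$$
for a filter $g_h$.

### 2.2 Aligned Forecasting

Let $L$ be the look-back length and $H$ the horizon. By periodicity, it suffices to consider forecast origins $t=1,\dots,P$. The padded input of PAPer (its Section 3.2.1) is the vector $X_t$ with positions $i=2-L,\dots,P$ and entries
$$X_t[i]=\begin{cases}x_i,&t-L<i\le t,\\0,&\text{otherwise.}\end{cases}$$

An *aligned model of width $r$ and gain $\kappa$* outputs
$$\hat x_t=F_t(WX_t;\ x_t,\dots,x_{t-k+1})\in\mathbb R^H. \tag{1}$$
Here $W$ has $r$ rows and spectral norm at most 1. Each *head* $F_t$ is measurable and $\kappa$-Lipschitz in its first argument.

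The integer $k\ge0$ counts recent values that bypass the alignment. Plain PAPer has $k=0$, while $k=1$ covers the last-value subtraction of NLinear (Zeng et al., 2023). After rescaling, (1) includes every feedforward ReLU network with $r$ first-layer units whose layer norms have product at most $\kappa$. Its depth and later widths are unrestricted.

The *excess error* is the mean squared error minus that of the Bayes forecast:
$$R=\frac1P\sum_{t=1}^P\sum_{h=1}^H\mathbb E(\hat x_{t,h}-x^*_{t,h})^2 .$$
We write $R^*$ for its infimum over all models (1).

## 3 Our Method

Our construction selects a bank of exponential smoothers and then implements it with aligned units.

### 3.1 Selecting the Smoothers

A *bank* is a finite, possibly empty multiset $\Lambda=\{\lambda_1,\dots,\lambda_d\}$ of complex *poles*. It is closed under conjugation, and $0<|\lambda_j|<1$ for each $j$. Define
$$\operatorname{rate}(\Lambda)=\sum_j\log\frac1{|\lambda_j|},\qquad K_\Lambda=\left\{\frac{n(z)}{\prod_j(1-\lambda_jz)}:\ n\in\mathbb R[z],\ \deg n<d+k\right\}.$$
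For distinct poles, the filters in $K_\Lambda$ are the real-valued combinations of the last $k$ values and the smoothers $\sum_l\lambda_j^ly_{t-l}$. The error of a bank, and the best error at a given rate, are
$$\mathcal E(\Lambda)=\sum_{h=1}^H\min_{u\in K_\Lambda}\|g_h-u\|_f^2,\qquad D(\alpha)=\inf_{\operatorname{rate}(\Lambda)\le\alpha}\mathcal E(\Lambda). \tag{2}$$

### 3.2 Aligning the Smoothers

Give one unit the weight $\lambda^{\tau-i}$ at each position $i\le\tau$, and weight zero elsewhere. At an origin $t\le\tau$, its centered output is
$$\lambda^{\tau-t}\sum_{l<L}\lambda^ly_{t-l}. \tag{3}$$
The head recovers the smoother by multiplying by $\lambda^{t-\tau}$. With gain $\kappa$, one unit can therefore serve about $\log\kappa/\log(1/|\lambda|)$ consecutive origins. Covering a full period for every pole takes about $P\operatorname{rate}(\Lambda)/\log\kappa$ units.

## 4 Analyses of Aligned Models

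We first explain why this construction should be optimal. We then state the general results and evaluate them on two families of examples.

### 4.1 Qualitative Analyses

When the origin advances within a period, each observation that remains in the window keeps its weight. A unit can thus favor recent values only if its weights grow along the input. The gain limits the useful growth to a factor $\kappa$ per unit, which gives a total budget of $r\log\kappa$ to spend over $P$ steps.

A proof must also rule out cooperation among units, irregular weights, and nonlinear decoding. We do this by extracting a single bank of smoothers from an arbitrary first layer. Its poles arise from averaging the diagonals of an inverse Cholesky factor. Averaging a time-varying system into a time-invariant one is a familiar device in control (Shamma & Dahleh, 1991).

### 4.2 Mathematical Properties of Aligned Models

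**Assumption 1.** *In the notation of Section 2:*

- *The series is a deterministic $P$-periodic mean plus centered stationary Gaussian noise.*
- *The spectral density $f$ is continuous and strictly positive.*
- *The look-back length satisfies $L\ge P$.*

**Theorem 4.1.** *Under Assumption 1, fix $f$, $H$ and $k$. If $r\to\infty$, $\kappa\to\infty$ and $r\log\kappa/P\to\alpha\in[0,\infty)$, then*
$$R^*\longrightarrow D(\alpha).$$
*The limit is attained with affine heads. For $H=1$ and $k=0$, it is attained by a single linear model of rank at most $r$, with an intercept and PAPer's padded input and output.*

*Proof.* The argument is given in Section A.4. □

Thus no choice of depth, activation or training procedure can improve on Section 3 in the limit. For autoregressive noise, the limit is computable and the lower bound is explicit at every size.

**Theorem 4.2.** *Under Assumption 1, let $y_t=\sum_{j=1}^pa_jy_{t-j}+e_t$ be a stable autoregression with unit innovation variance, and let $\bar a=\sum_j|a_j|$. Then $D(\alpha)$ is the value of the $p$-variable convex program (9), and it is attained by a bank with at most $p$ poles. Moreover, for all $P,r,\kappa$ and $\delta>0$,*
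$$R^*\ge D(\alpha')-H\delta^2-\frac pP\sum_h\|g_h\|_f^2, \tag{4}$$
*where*
$$\alpha'=\frac r{2P}\log\Big(1+\frac{f_+\kappa^2}{\delta^2}\Big)+\frac p{2P}\log(1+f_+\bar a^2)+\log\Big(1+\frac pP\Big).$$

*Proof.* The two claims are established in Sections A.2 and A.3. □

PAPer also has a *wrapped* version, called rolling PAPer by its authors. With $L=P$, it stores each $x_i$ in the window at position $i\bmod P$. For this version, we can give a lower bound that no amount of gain overcomes.

**Theorem 4.3.** *Under Assumption 1, let $L=P$ and $k=0$, and use the wrapped input in (1). For every $W$ with $r$ rows and all measurable heads,*
$$R\ge D(0)-\frac r{Pf_-}\sum_{h=1}^H\Big(\sum_{l=h}^{h+P-1}|\gamma_l|\Big)^2 .$$

*Proof.* The calculation appears in Section A.5. □

Here $D(0)$ is the excess error of forecasting the periodic mean alone. If the autocovariances are summable, a wrapped model of width $o(P)$ asymptotically gains nothing over that forecast.

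### 4.3 An Autoregressive Example

**Corollary 4.4.** *Under Assumption 1, let $k=0$ and $y_t=\rho y_{t-1}+e_t$, with $0<|\rho|<1$ and unit innovation variance. Put $G=\sum_{h=1}^H\rho^{2h}$. Then*
$$D(\alpha)=\frac G{e^{2\alpha}-\rho^2}.$$
*Fix $0<\varepsilon<D(0)$. If $\kappa\to\infty$ and $\log\kappa=o(P)$, the least width with $R^*\le\varepsilon$ is*
$$(1+o(1))\,\frac{P}{2\log\kappa}\,\log\Big(\rho^2+\frac G\varepsilon\Big). \tag{5}$$

*Proof.* Both formulas are derived in Section A.6. □

The function $D(\alpha)/G$ coincides with the sequential distortion–rate function of this process at $\alpha$ nats per sample (Tatikonda et al., 2004). The aligned layer behaves here like a channel carrying $r\log\kappa$ nats *per period*.

Table 1 compares three input formats. The first corresponds to CycleNet (Lin et al., 2024) with the correct periodic template, and its single unit simply reads $y_t$.

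**Table 1:** Least width for excess error $\varepsilon$ in the setting of Corollary 4.4.

| Input | Least width |
|---|---|
| Unaligned, periodic mean removed | $1$ |
| Aligned and padded | $\Theta(P/\log\kappa)$, with the constant in (5) |
| Aligned and wrapped ($L=P$) | $\Theta(P)$, even with unlimited gain |

For a finite example, take the sizes $P=168$ and $r=21$ mentioned in the introduction, with $\rho=0.9$, $H=1$ and $\kappa=10$. Choosing $\delta^2=0.03$ in (4) gives $e^{2\alpha'}<5.1$ and $R^*>0.13$. Every such network is therefore more than 13% above the Bayes error, which equals 1.

### 4.4 Moving-Average Examples

For AR(1) noise with $k=0$, the loss is positive at every finite $\alpha$. Moving-average terms can change this.

**Corollary 4.5.** *Let $y$ be the ARMA process $\phi\cdot y_t=\theta\cdot e_t$. Suppose that $\phi$ and $\theta$ are coprime real polynomials of degrees exactly $p$ and $q$, with constant term 1 and no zeros in the closed unit disc. Let $\theta_q$ be the leading coefficient of $\theta$. In the setting of Theorem 4.1, $R^*\to0$ if and only if*
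$$p\le q+k\qquad\text{and}\qquad\alpha\ge\log\frac1{|\theta_q|}.$$

*Proof.* Both directions are shown in Section A.6. □

The threshold depends on a single coefficient of the process. Once $p\le q+k$, passing any further fixed number of recent values around the alignment does not lower it.

## 5 Limitations

### 5.1 Gaussian Noise and Bounded Gain

The reduction from nonlinear to linear heads uses Gaussianity. The gain restriction is also necessary, since (3) lets a single unit serve all origins when the gain is unlimited. Our noise model differs from the seasonal random walk analyzed in PAPer, so our results do not contradict its reduced-rank theorem. They concern representation and say nothing about estimation error.

### 5.2 Long Horizons and Wide Models

For ARMA noise, $D(\alpha)$ stays bounded as $H$ grows, so the limiting loss per forecast step is $O(1/H)$. The obstruction therefore matters most at short horizons and small widths. It does not explain the short-horizon losses that PAPer reports for wide networks.

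### 5.3 Access to the Phase

For $H>1$, our construction uses heads that know the phase. The lower bounds also apply to networks without this information, but we do not claim that they are tight for such networks.

## 6 Conclusion

For periodic series with the Gaussian noise of Assumption 1, the best padded aligned model is asymptotically equivalent to a bank of exponential smoothers with total decay rate $r\log\kappa/P$. This quantifies how much recent information padding restores, and it limits how far aligned models can be narrowed without losing short-term accuracy.

## Reproducibility Statement

This paper contains no experiments. The appendix proves all results, and the numerical example follows by substitution into (4).

## References

Anonymous. PAPer: Periodicity alignment on periodic time series for forecasting. Manuscript under double-blind review, n.d.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

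A. François, A. Orvieto, and F. Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.

S. R. Garcia, J. Mashreghi, and W. T. Ross. *Introduction to Model Spaces and their Operators*. Cambridge University Press, 2016.

T. Honda. Don't learn the shape: Forecasting periodic time series by rank-1 decomposition. arXiv:2605.07222, 2026.

S. Lin, W. Lin, X. Hu, W. Wu, R. Mo, and H. Zhong. CycleNet: Enhancing time series forecasting through modeling periodic patterns. In *NeurIPS*, 2024.

T. Milo. Perturbed triangular matrices have high rank: proof and applications. arXiv:2612.14876, 2026.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.

I. Schur. Über Potenzreihen, die im Innern des Einheitskreises beschränkt sind. *J. Reine Angew. Math.*, 147:205–232, 1917.

J. S. Shamma and M. A. Dahleh. Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. *IEEE Trans. Automatic Control*, 36(7), 1991.

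S. Tatikonda, A. Sahai, and S. Mitter. Stochastic linear control over a communication channel. *IEEE Trans. Automatic Control*, 49(9), 2004.

A. Zeng, M. Chen, L. Zhang, and Q. Xu. Are transformers effective for time series forecasting? In *AAAI*, 2023.

# Appendices

## A Mathematical Properties of Aligned Models

Let $\mathcal H$ be the space of filters, that is, the Hardy space with real coefficients. For functions on the circle, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the unweighted $L^2$ inner product and norm. For a filter $v$, let $[v]=(v_0,\dots,v_{p-1})^\top$, and let $\mathcal T(v)$ be the $p\times p$ lower triangular Toeplitz matrix with first column $[v]$. Then $[uv]=\mathcal T(u)[v]$.

Each bank has a Blaschke product
$$b_\Lambda(z)=\pm\prod_j\frac{z-\lambda_j}{1-\lambda_jz},$$
with the sign chosen so that $b_\Lambda(0)=e^{-\operatorname{rate}(\Lambda)}$. It has real coefficients and modulus 1 on the circle. We use two classical facts.

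**Fact 1** (finite-dimensional model spaces; Garcia et al., 2016). The orthogonal complement of $K_\Lambda$ in $\mathcal H$ is $z^kb_\Lambda\mathcal H$.

**Fact 2** (Schur, 1917). If a filter $\sigma$ satisfies $|\sigma|\le1$ on the disc, then $\|\mathcal T(\sigma)\|\le1$. Conversely, every real $p\times p$ lower triangular Toeplitz matrix of norm at most 1 equals $\mathcal T(b)$ for a finite Blaschke product $b$ of degree at most $p$ with real coefficients.

The coefficients in Fact 2 are real because real data have real Schur parameters. If Schur's recursion has not terminated within $p$ parameters, one sets the next parameter to 1.

### A.1 Reduction to Linear Heads

Call a family of filters $(u_{t,h})$ *admissible* if
$$u_{t,h}(z)=\sum_{l<L}(\beta_{t,h}^\top W)_{t-l}\,z^l+\pi_{t,h}(z),\qquad\|\beta_{t,h}\|\le\kappa,\quad\deg\pi_{t,h}<k, \tag{6}$$
for one common matrix $W$ with $r$ rows and norm at most 1. Let $R_{\rm lin}$ be the infimum of $P^{-1}\sum_{t,h}\|g_h-u_{t,h}\|_f^2$ over admissible families.

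**Lemma A.1.** $R^*\ge R_{\rm lin}$.

*Proof.* Take a model with finite error, and fix $t$ and $h$. Let $\omega=(y_t,\dots,y_{t-k+1})$ and $\xi=WX_t-\mathbb E[WX_t\mid\omega]$. These centered Gaussian vectors are independent. The output $\hat x_{t,h}$ is a function of $(\xi,\omega)$ that is $\kappa$-Lipschitz in $\xi$.

Gaussian integration by parts (Stein's lemma), applied on the linear support of $\xi$, gives
$$\mathbb E[\hat x_{t,h}\,\xi]=\operatorname{Cov}(\xi)\beta,\qquad\beta=\mathbb E\nabla_\xi\hat x_{t,h},\qquad\|\beta\|\le\kappa.$$
The projection of $\hat x_{t,h}$ onto affine functions of $(\xi,\omega)$ is therefore $\beta^\top WX_t$ plus an affine function of $\omega$.

Since $\mathbb E[x^*_{t,h}\mid\xi,\omega]$ is affine, replacing the output by this projection cannot increase its error. The remaining error is at least the variance of the residual, which is $\|g_h-u_{t,h}\|_f^2$ for a filter of the form (6). □

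### A.2 A Convex Program for the Best Bank

In Sections A.2 and A.3, we assume $f=|A|^{-2}$, where $A(z)=1-\sum_{j=1}^pa_jz^j$ has no zeros in the closed disc. The targets $g_h$ may be *any* real polynomials of degree less than $p$. This includes the Bayes filters of the autoregression.

Set $a_j=0$ for $j>p$, and define
$$B=(a_{i+j+1})_{0\le i,j<p},\qquad J_h(w)=2[g_h]^\top w+\|Bw\|^2\quad(w\in\mathbb R^p).$$
Note that $\|B\|\le\bar a$ and that $J_h$ is convex.

**Lemma A.2.** *For all filters $u$ and $v$,*
$$\|g_h-u\|_f^2\ \ge\ J_h([v])-2\langle u,v\rangle-\|Av\|^2. \tag{7}$$
*Equality holds when $v_l=\operatorname{Cov}(y_{t-l},(g_h-u)\cdot y_t)$ for all $l\ge0$.*

*Proof.* Because $f$ is bounded above and away from zero, the relations $v_l=\operatorname{Cov}(y_{t-l},\zeta)$ define a bijection between filters $v$ and variables $\zeta$ in the closed span of $y_t,y_{t-1},\dots$. The innovations $e_t,e_{t-1},\dots$ form an orthonormal basis of this span.

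For $l\ge0$, the covariance $\operatorname{Cov}(e_{t-l},\zeta)=v_l-\sum_ja_jv_{l+j}$ is the coefficient of $z^l$ in $A(1/z)v(z)$. The only other coefficients of this function are those of $z^{-1-i}$ for $0\le i<p$, and they equal $-(B[v])_i$. Since $|A(1/z)|=|A(z)|$ on the circle, Parseval's identity gives
$$\operatorname{Var}\zeta=\|Av\|^2-\|B[v]\|^2 .$$
Expanding $\operatorname{Var}((g_h-u)\cdot y_t-\zeta)\ge0$ now yields (7) and its equality case. □

Let $\mathbb R^p_k$ be the set of vectors $(c_0,\dots,c_{p-1})$ with $c_j=0$ for $j<k$. For a $p\times p$ matrix $C$, define
$$\Phi(C)=\sum_h\ \sup_{c\in\mathbb R^p_k}\Big\{J_h\big(\mathcal T(A)^{-1}Cc\big)-\|c\|^2\Big\}. \tag{8}$$
Each summand is a supremum of continuous convex functions of $C$. Hence $\Phi$ is convex and lower semicontinuous.

**Lemma A.3.** *We have*
$$D(\alpha)=\min\big\{\Phi(C):\ C\text{ real lower triangular Toeplitz},\ \|C\|\le1,\ C_{00}\ge e^{-\alpha}\big\}. \tag{9}$$
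*The infimum in (2) is attained with at most $p$ poles, and $D$ is right-continuous.*

*Proof.* Fix a bank $\Lambda$. Lemma A.2 gives
$$\min_{u\in K_\Lambda}\|g_h-u\|_f^2=\max_{v\perp K_\Lambda}\big\{J_h([v])-\|Av\|^2\big\}.$$
Indeed, "$\ge$" follows from (7). For the minimizing $u$, the normal equations say that the $v$ giving equality in (7) is orthogonal to $K_\Lambda$.

By Fact 1 and the invertibility of $A$, the filters orthogonal to $K_\Lambda$ are exactly $v=b_\Lambda c/A$ with $c\in z^k\mathcal H$. For these filters,
$$\|Av\|=\|c\|,\qquad[v]=\mathcal T(A)^{-1}\mathcal T(b_\Lambda)[c].$$
Coefficients of $c$ with index at least $p$ only lower the objective. Therefore $\mathcal E(\Lambda)=\Phi(\mathcal T(b_\Lambda))$.

By Fact 2, the matrices $\mathcal T(b_\Lambda)$ with $\operatorname{rate}(\Lambda)\le\alpha$ are exactly the feasible matrices in (9), and $p$ poles suffice to produce each of them. Here $C_{00}>0$ ensures that the Blaschke product has no zero at the origin.

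Compactness and lower semicontinuity show that the minimum is attained. If $\alpha_n\downarrow\alpha$, every limit point of the corresponding minimizers is feasible at $\alpha$. Thus $\liminf D(\alpha_n)\ge D(\alpha)$, and monotonicity gives right-continuity. □

### A.3 From an Arbitrary Layer to a Bank

We prove (4) with $R_{\rm lin}$ in place of $R^*$. Together with Lemmas A.1 and A.3, this proves Theorem 4.2. Fix an admissible family, and let $W_0$ consist of the columns of $W$ at positions $1,\dots,P$.

#### A.3.1 The Determinant Budget

For $\eta\in\mathbb C^P$, write $\hat\eta(z)=\sum_{i=1}^P\eta_iz^{-i}$. Define real positive definite matrices $T$ and $M$ by
$$\eta^*T\eta=\|A\hat\eta\|^2,\qquad M=T+\frac{\kappa^2}{\delta^2}W_0^\top W_0 .$$

The function $A(1/z)\hat\eta(z)$ has the same norm as $A\hat\eta$. Its coefficients at $z^{-1},\dots,z^{-P}$ form the vector $A_P\eta$, where $A_P$ is the $P\times P$ lower triangular Toeplitz matrix of $A$. Its remaining $p$ coefficients form the vector $-B(\eta_P,\dots,\eta_{P-p+1})^\top$, with $\eta_i=0$ for $i\le0$. Hence
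$$T=A_P^\top A_P+Z^\top Z,\qquad\operatorname{rank}Z\le p,\qquad\|Z\|\le\bar a.$$

We have $\det A_P=1$ and $\|A_P^{-1}\|^2\le\max_{|z|=1}|A|^{-2}=f_+$. For positive semidefinite $Y_1$ and $Y_2$, we also have $\det(I+Y_1+Y_2)\le\det(I+Y_1)\det(I+Y_2)$. Applying this to $A_P^{-\top}MA_P^{-1}$ gives
$$\det M\le(1+f_+\bar a^2)^p\,(1+f_+\kappa^2/\delta^2)^r. \tag{10}$$

#### A.3.2 Averaging the Diagonals

By Cholesky factorization, there is a real upper triangular matrix $V$ with positive diagonal such that $V^\top MV=I$. Put $N=P+p$ and
$$s(z)=\frac1N\sum_{1\le i\le j\le P}V_{ij}z^{j-i},\qquad C=\mathcal T(As).$$
We claim that $C$ is feasible in (9) at rate $\alpha'$.

First, the arithmetic–geometric mean inequality and (10) give
$$C_{00}=\frac{\operatorname{tr}V}N\ge\frac PN(\det M)^{-1/(2P)}\ge e^{-\alpha'}.$$

Second, fix $z_0$ on the circle and let $\eta=V(z_0,z_0^2,\dots,z_0^P)^\top$. Then $\hat\eta(z_0)=Ns(z_0)$ and
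$$\|A\hat\eta\|^2\le\eta^*M\eta=P.$$
The Laurent polynomial $A\hat\eta$ has at most $N$ terms. By Cauchy–Schwarz,
$$N^2|A(z_0)s(z_0)|^2\le NP\le N^2.$$
Thus the polynomial $As$ is bounded by 1 on the circle, and hence on the disc. Fact 2 gives $\|C\|\le1$, which proves the claim. In particular,
$$\Phi(C)\ge D(\alpha'). \tag{11}$$

#### A.3.3 Comparing the Errors

Fix $h$ and $c\in\mathbb R^p_k$. Let $V_j$ be column $j$ of $V$, and treat all columns and entries with indices outside $1,\dots,P$ as zero. For $t=1,\dots,N$, put
$$\eta^{(t)}=\sum_{j=0}^{p-1}c_jV_{t-j},\qquad v^{(t)}(z)=\sum_i\eta^{(t)}_iz^{t-i}.$$
Since $V$ is upper triangular, $\eta^{(t)}$ is supported on positions $1,\dots,t-k$. So $v^{(t)}$ is a filter supported on lags $k,\dots,t-1$. The columns of $V$ are $M$-orthonormal, which gives
$$\|Av^{(t)}\|^2+\frac{\kappa^2}{\delta^2}\|W_0\eta^{(t)}\|^2=\eta^{(t)\top}M\eta^{(t)}\le\|c\|^2 .$$

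For $t\le P$, every lag of $v^{(t)}$ lies inside the window, because $L\ge P$. The term $\pi_{t,h}$ is orthogonal to $v^{(t)}$. Therefore
$$2\langle u_{t,h},v^{(t)}\rangle=2\beta_{t,h}^\top W_0\eta^{(t)}\le\delta^2+\frac{\kappa^2}{\delta^2}\|W_0\eta^{(t)}\|^2 .$$
Substituting into (7) yields
$$\|g_h-u_{t,h}\|_f^2+\delta^2\ge J_h([v^{(t)}])-\|c\|^2\qquad(1\le t\le P). \tag{12}$$
For the remaining $p$ values of $t$, we use (7) with $u=0$:
$$\|g_h\|_f^2\ge J_h([v^{(t)}])-\|c\|^2\qquad(P<t\le N). \tag{13}$$

For each $j<p$, the index $t-j$ covers all of $1,\dots,P$ as $t$ runs from 1 to $N$. Hence, for $l<p$,
$$\frac1N\sum_{t=1}^Nv^{(t)}_l=\sum_jc_j\,\frac1N\sum_{t=1}^NV_{t-l,t-j}=\sum_{j\le l}s_{l-j}c_j .$$
The average of the vectors $[v^{(t)}]$ is thus $\mathcal T(s)c=\mathcal T(A)^{-1}Cc$. Summing (12) and (13) and using the convexity of $J_h$, we obtain
$$\sum_{t=1}^P\|g_h-u_{t,h}\|_f^2+P\delta^2+p\|g_h\|_f^2\ \ge\ N\Big(J_h\big(\mathcal T(A)^{-1}Cc\big)-\|c\|^2\Big).$$

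Take the supremum over $c$ and sum over $h$. The right side becomes $N\Phi(C)$, which is at least $PD(\alpha')$ by (11). Dividing by $P$ proves (4) for $R_{\rm lin}$. □

### A.4 The Exact Limit

We now prove Theorem 4.1.

#### A.4.1 Lower Bound

First suppose that $f$ and the targets are as in Section A.2. For fixed $\delta$, the hypotheses imply $P\to\infty$, $r/P\to0$ and $\alpha'\to\alpha$. Section A.3, together with the monotonicity and right-continuity of $D$, gives $\liminf R_{\rm lin}\ge D(\alpha)-H\delta^2$. Letting $\delta\to0$, we get
$$\liminf R_{\rm lin}\ge D(\alpha). \tag{14}$$
Both sides scale linearly with $f$, so (14) also holds for $f=\sigma^2|A|^{-2}$.

Now let $f$ be any continuous positive density, and fix $\epsilon>0$. Write $\|g\|_f^2=\sum_h\|g_h\|_f^2$. Approximate $1/f$ uniformly by a positive cosine polynomial and apply Fejér–Riesz factorization. This gives $f'=\sigma^2|A|^{-2}$, with $A$ as in Section A.2 and $e^{-\epsilon}\le f'/f\le e^\epsilon$. Choose polynomials $g_h'$ with $\|g-g'\|_f\le\epsilon$. By appending zero coefficients to $A$, we may assume $\deg g'_h<p$.

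Each of $\sqrt{R_{\rm lin}}$ and $\sqrt{D(\alpha)}$ is a distance from the targets to a set of families of filters. These sets contain zero and do not depend on $f$ or $g$. Replacing $(f,g)$ by $(f',g')$ therefore changes either distance by at most
$$\epsilon+(e^{\epsilon/2}-1)(\|g\|_f+\epsilon),$$
uniformly in $P,L,r$ and $\kappa$. Apply (14) to $(f',g')$ and let $\epsilon\to0$. This proves (14) for $(f,g)$, and Lemma A.1 gives $\liminf R^*\ge D(\alpha)$.

#### A.4.2 Upper Bound

We show that $\limsup R^*\le\mathcal E(\Lambda)$ for every bank of rate at most $\alpha$. The empty bank is implemented by $W=0$, which also settles the case $\alpha=0$.

For a nonempty bank, move the real poles and the conjugate pairs slightly outward, so that all poles are distinct and $\operatorname{rate}(\Lambda)<\alpha$. This changes $\mathcal E$ arbitrarily little, because the basis $z^i/\prod_j(1-\lambda_jz)$ of $K_\Lambda$ varies continuously. It suffices to treat such a perturbed bank.

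Let $\kappa'=\kappa/\kappa_0$, where the constant $\kappa_0$ is chosen below. For each pole, partition $1,\dots,P$ into $\lceil P/n_j\rceil$ intervals of length at most
$$n_j=1+\left\lfloor\frac{\log\kappa'}{\log(1/|\lambda_j|)}\right\rfloor .$$
For each interval, create the unit of Section 3.2 with $\tau$ equal to its right endpoint. For a conjugate pair, use the real and imaginary parts of the units of one pole. The number of real units is at most
$$d+\frac{P\operatorname{rate}(\Lambda)}{\log\kappa'}=\Big(\frac{\operatorname{rate}(\Lambda)}\alpha+o(1)\Big)r,$$
which is eventually less than $r$.

The rows for $\lambda_j$ form a submatrix of the convolution operator with kernel $(\lambda_j^l)_{l\ge0}$. The whole layer therefore has norm at most $\sum_j(1-|\lambda_j|)^{-1}$.

At origin $t$, the head subtracts the known means and selects the units whose intervals contain $t$. It multiplies each by $\lambda_j^{t-\tau}$, which has modulus at most $\kappa'$. By (3), this recovers every smoother truncated to $L$ terms. The head combines these with the last $k$ centered values, using the fixed coefficients of the minimizers in $\mathcal E(\Lambda)$, and adds $m_{t+h}$.

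After the first layer is normalized, the gain is at most a constant times $\kappa'$. We take $\kappa_0$ to be this constant. Since $L\to\infty$, the truncation error vanishes and $R\to\mathcal E(\Lambda)$. Taking banks whose errors tend to $D(\alpha)$ shows that affine heads attain the limit.

Finally, let $H=1$ and $k=0$. The padded output has $P$ positions, and each is read at exactly one origin. The $P$ affine heads are then the rows of a single $P\times r$ output layer with an intercept, so no phase input is needed. □

### A.5 The Wrapped Input

Fix $h$, and let $\tilde X_t\in\mathbb R^P$ be the wrapped input. Put $c_t=\operatorname{Cov}(\tilde X_t,y_{t+h})$, and let $\Pi$ be the orthogonal projection onto the row space of $W$.

The best measurable head is the Gaussian conditional mean. Since $\operatorname{Cov}(\tilde X_t)\succeq f_-I$, it improves on the forecast $m_{t+h}$ by
$$\sup_{0\ne w\in\operatorname{range}\Pi}\frac{(w^\top c_t)^2}{\operatorname{Var}(w^\top\tilde X_t)}\le\frac{\|\Pi c_t\|^2}{f_-},$$
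where the improvement is zero if $\Pi=0$.

We have $c_t[j]=\gamma_{h+((t-j)\bmod P)}$. The vectors $c_1,\dots,c_P$ are therefore the columns of a circulant matrix of norm at most $\sum_{l=h}^{h+P-1}|\gamma_l|$. As $\Pi$ has rank at most $r$,
$$\sum_{t=1}^P\|\Pi c_t\|^2\le r\Big(\sum_{l=h}^{h+P-1}|\gamma_l|\Big)^2.$$
Forecasting the mean has excess error $\sum_h\|g_h\|_f^2=D(0)$. Averaging over $t$ and summing over $h$ proves Theorem 4.3. □

### A.6 The Two Examples

#### A.6.1 Autoregressive Noise

Here $p=1$, $B=\rho$, $g_h=\rho^h$, and $C$ is a scalar in $[e^{-\alpha},1]$. Equation (8) becomes
$$\Phi(C)=\sum_h\sup_c\big\{2\rho^hCc-(1-\rho^2C^2)c^2\big\}=\frac G{C^{-2}-\rho^2}.$$
This is smallest at $C=e^{-\alpha}$, which gives the formula for $D$.

The function $D$ is strictly decreasing and equals $\varepsilon$ at $\alpha_\varepsilon=\frac12\log(\rho^2+G/\varepsilon)>0$. Apply Theorem 4.1 with $r=\lceil\alpha P/\log\kappa\rceil$ for fixed positive $\alpha$ on either side of $\alpha_\varepsilon$. Since $R^*$ is nonincreasing in $r$, (5) follows. □

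#### A.6.2 ARMA Noise

By Theorem 4.1, we must decide when $D(\alpha)=0$. Let $\psi_{<h}$ consist of the first $h$ terms of the power series $\theta/\phi$. The Bayes filters are $g_h=n_h/\theta$, where
$$n_h=\frac{\theta-\phi\,\psi_{<h}}{z^h},\qquad\deg n_h\le\max(q-h,\,p-1).$$

*Sufficiency.* Let $\Lambda$ consist of the reciprocals of the zeros of $\theta$. Its rate is $\log(1/|\theta_q|)$. If $p\le q+k$, then every $g_h$ lies in $K_\Lambda$, so $\mathcal E(\Lambda)=0$.

*Necessity.* Take banks $\Lambda_n$ of rate at most $\alpha$ with $\mathcal E(\Lambda_n)\to0$. A subsequence of $b_{\Lambda_n}$ converges weak-$*$ to an analytic function $b$ with $|b|\le1$ and $b(0)\ge e^{-\alpha}$. By Fact 1,
$$|\langle g_1,z^{k+j}b_{\Lambda_n}\rangle|^2\le\mathcal E(\Lambda_n)/f_-\qquad(j\ge0).$$
Hence $\langle g_1,z^{k+j}b\rangle=0$ for all $j\ge0$. Equivalently, $g_1(1/z)\,z^kb(z)\in z\mathcal H$.

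Put $\phi^*(z)=z^p\phi(1/z)$ and $\theta^*(z)=z^q\theta(1/z)$. These polynomials are coprime and nonzero at the origin. Since $g_1=(1-\phi/\theta)/z$, the last inclusion gives
$$z^{k+q-p}\,b\,\frac{\phi^*}{\theta^*}\in\mathcal H .$$
This function therefore has no pole in the disc. As $b(0)\ne0$, we must have $p\le q+k$.

Moreover, $b$ must vanish, with multiplicity, at the zeros of $\theta^*$. These lie in the open disc, and their product has modulus $|\theta_q|$. Dividing $b$ by their Blaschke product leaves a function bounded by 1. Evaluating it at the origin gives $e^{-\alpha}\le b(0)\le|\theta_q|$. □
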